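# A SHORT CONVERGENCE PROOF FOR AN INERTIAL METHOD FOR SPLIT NULL POINT AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Owolabi, Alakoya, and Akinyemi proved the strong convergence of an inertial viscosity method with self-adaptive step sizes for a split null point problem coupled with the fixed point problem of a demimetric mapping $T$ in Hilbert spaces. We give a short, direct proof of their theorem. As in their work, the solution set is nonempty, $I-T$ is demiclosed at zero, and the parameters satisfy their control conditions. The weights in the last step sum to one, a necessary assumption that their proof uses without listing it. Our proof requires no preliminary bound on the iterates, no recursion for the squared error, and no lemma on real sequences. It rests on a single inequality, taken at the indices where the error fails to decrease fast enough.

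**Keywords.** Demimetric mappings; Inertial method; Split null point problem; Strong convergence; Viscosity approximation.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $I$ is the identity, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. Given maximal monotone operators $B_i:H_i\to2^{H_i}$, $i=1,2$, the Split Null Point Problem (SNPP) asks for a point of
$$\Omega=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
We are concerned with solutions that also lie in the fixed point set $F(T)$ of a mapping $T:H_1\to H_1$.

In [5], Byrne, Censor, Gibali, and Reich treated the SNPP by the resolvent iteration
$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),$$
which converges weakly, and by a strongly convergent Halpern variant. In [8], Jailoka and Suantai added a fixed point constraint given by a demicontractive multivalued mapping. In both papers, the admissible range of $\gamma$ depends on $\|A\|$.

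In [11], Mewomo, Owolabi, Alakoya, and Akinyemi took $T$ to be demimetric in the sense of Takahashi [17]. Their method, Algorithm 3.1 below, combines inertia [13], viscosity approximation [12], and a step size of the type used by López et al. [9], which does not involve $\|A\|$. Their main result, [11, Theorem 4.1], is its strong convergence under the assumptions recalled in Section 3. The proof bounds the iterates, derives two recursions for the squared error, and invokes two lemmas on real sequences.

This pattern is standard in the subject, and the concluding lemma is usually that of Xu [18], Maingé [10], or Saejung and Yotkaew [15]. A recent finite-dimensional analysis of Halpern's method [3] also goes through a scalar lemma. The closest general results are the theorems of Aoyama, Kimura, and Kohsaka [1] and of Aoyama and Kohsaka [2] on Halpern and viscosity iterations, without inertia, for strongly quasinonexpansive sequences. Quoting such a theorem shortens a convergence proof, but only by moving the limiting argument into the quoted result.

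Here we shorten the limiting argument itself. Let $\hat x$ be the expected limit and $\alpha_n$ the viscosity parameter. We show that, for each $\varepsilon>0$, there is $\eta>0$ such that
$$\|x_{n+1}-\hat x\|\le\max\{\varepsilon,\ \|x_n-\hat x\|-\eta\alpha_n\}$$
for all large $n$. Convergence is then immediate from $\sum\alpha_n=\infty$. At an index where this bound fails, we take the inner product of the iteration with a unit vector and obtain inequality (4.5). If there were infinitely many such indices, that one inequality would bound the iterates along them, force the residuals to zero, and give a contradiction in the limit. It replaces the boundedness lemma, both recursions, and both scalar lemmas of [11].

Several ingredients are known. Concentrating on indices where the error does not decrease is the idea of [10, 15]. Showing that the iterates enter a small ball and stay there is a classical strategy for variational inequalities; see Fukushima [7] and the related analyses [6, 19]. Lemma 4.1 is a routine verification, for this algorithm, of the two properties used in [1, 2], namely strong quasinonexpansiveness and condition (Z). Testing with a unit vector is the unsquared form of the familiar inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. Our contribution is the reduction of the whole limiting argument to (4.5).

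Section 2 lists the elementary facts that we use, and Section 3 states the algorithm and its assumptions. The theorem is proved in Section 4. Section 5 records two special cases, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. In a real Hilbert space $H$, every bounded sequence has a weakly convergent subsequence, and
$$\|x-p\|^2-\|y-p\|^2=2\langle x-p,x-y\rangle-\|x-y\|^2,\qquad x,y,p\in H. \tag{2.1}$$
The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $x\in H$ and $q\in C$. See [4] for this background and for the basic theory of monotone operators.

Let $B:H\to2^H$ be maximal monotone. Then $0\in Bq$ if and only if $\langle y-q,v\rangle\ge0$ whenever $v\in By$. Hence $B^{-1}0$ is closed and convex. Moreover,
$$h_k\in Bq_k,\quad q_k\rightharpoonup q,\quad h_k\to0\quad\Longrightarrow\quad0\in Bq, \tag{2.2}$$
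as one sees by passing to the limit in $\langle y-q_k,v-h_k\rangle\ge0$.

For $\lambda>0$, the resolvent $J_\lambda^B=(I+\lambda B)^{-1}$ is single-valued and everywhere defined, and $\lambda^{-1}(x-J_\lambda^Bx)\in B(J_\lambda^Bx)$. If $0\in Bp$, monotonicity gives $\langle J_\lambda^Bx-p,x-J_\lambda^Bx\rangle\ge0$, that is,
$$\langle x-p,x-J_\lambda^Bx\rangle\ge\|x-J_\lambda^Bx\|^2,\qquad x\in H. \tag{2.3}$$

For $\psi<1$, a mapping $T:H\to H$ with $F(T)\ne\emptyset$ is *$\psi$-demimetric* if
$$2\langle x-p,x-Tx\rangle\ge(1-\psi)\|x-Tx\|^2,\qquad x\in H, \tag{2.4}$$
for every $p\in F(T)$. Conversely, any $p$ satisfying (2.4) is a fixed point, as the choice $x=p$ shows. Thus $F(T)$ is defined by continuous affine inequalities in $p$, so it is closed and convex. Finally, $I-T$ is *demiclosed at zero* if $q_k\rightharpoonup q$ and $q_k-Tq_k\to0$ imply $Tq=q$.

## 3. THE ALGORITHM

Our standing assumptions are those of [11]. The operators $A,B_1,B_2$ are as in Section 1. The mapping $T:H_1\to H_1$ is $\psi$-demimetric, $I-T$ is demiclosed at zero, $f:H_1\to H_1$ is a contraction with constant $\mu\in[0,1)$, and
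$$\Gamma=F(T)\cap\Omega\neq\emptyset.$$
By Section 2, $\Gamma$ is closed and convex. Hence $P_\Gamma\circ f$ is a contraction and has a unique fixed point.

The parameters satisfy the following conditions, with constants $a,b,c,d$:

- **(C1)** $\lambda_n>0$ and $\liminf_{n\to\infty}\lambda_n>0$;
- **(C2)** $0<\alpha_n<1$, $\alpha_n\to0$, and $\sum_{n=1}^\infty\alpha_n=\infty$;
- **(C3)** $0<a\le\sigma_n\le1-\psi$, $\ \beta_n,\xi_n\in[b,1]$ with $b>0$, and $0<c\le\tau_n\le d<2$;
- **(C4)** $\theta>0$, $\delta_n>0$, and $\delta_n/\alpha_n\to0$.

The last step of the method is a convex combination:
$$\alpha_n+\beta_n+\xi_n=1. \tag{3.1}$$

**Algorithm 3.1** ([11]). Start from any $x_0,x_1\in H_1$, and perform the following steps for $n=1,2,\dots$.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

**Step 2.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** Put
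$$r_n=(I-J_{\lambda_n}^{B_2})Aw_n,\qquad v_n=w_n-\gamma_nA^*r_n,\qquad y_n=J_{\lambda_n}^{B_1}v_n,$$
where $\gamma_n=\tau_n\|r_n\|^2/\|A^*r_n\|^2$ if $r_n\ne0$, and $\gamma_n\ge0$ is arbitrary if $r_n=0$.

**Step 4.** Put $u_n=(1-\sigma_n)y_n+\sigma_nTy_n$.

**Step 5.** Put $x_{n+1}=\alpha_nf(w_n)+\beta_ny_n+\xi_nu_n$.

**Remark 3.1.** Identity (3.1) is not among the conditions printed in [11], but it is used in the proofs of Lemmas 4.1–4.3 there and holds in the experiments. It cannot be omitted. For $H_1=H_2=\mathbb R$, $A=T=I$, $B_1=B_2=0$, $f=0$, $\theta_n=0$, and $\beta_n=\xi_n=1$, the iteration would be $x_{n+1}=2x_n$.

**Remark 3.2.** Steps 1 and 2 enter the proof only through $\|w_n-x_n\|\le\delta_n$. By (3.1), Steps 4 and 5 can be written as
$$x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)z_n,\qquad z_n=y_n-t_n(y_n-Ty_n), \tag{3.2}$$
where $t_n=\xi_n\sigma_n/(\beta_n+\xi_n)\in(0,1-\psi)$.

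**Lemma 3.1.** *The number $\gamma_n$ is well defined, and, for every $p\in\Gamma$,*
$$\tau_n\langle w_n-p,w_n-v_n\rangle\ge\|w_n-v_n\|^2,\qquad \tau_n\|r_n\|\le\|A\|\,\|w_n-v_n\|. \tag{3.3}$$

*Proof.* If $r_n=0$, then $v_n=w_n$ and there is nothing to prove. Otherwise, (2.3) for $B_2$ gives
$$\langle w_n-p,A^*r_n\rangle=\langle Aw_n-Ap,r_n\rangle\ge\|r_n\|^2>0,$$
so $A^*r_n\ne0$. Multiplying by $\tau_n\gamma_n$ gives the first inequality, because $\tau_n\gamma_n\|r_n\|^2=\|w_n-v_n\|^2$. The second follows from $\tau_n\|r_n\|^2=\|A^*r_n\|\,\|w_n-v_n\|$. $\square$

## 4. CONVERGENCE ANALYSIS

We need one lemma, which concerns only the passage from $w_n$ to $z_n$.

**Lemma 4.1.** *Under the assumptions of Section 3, let $p\in\Gamma$ and $D_n=\|w_n-p\|-\|z_n-p\|$. Then $D_n\ge0$ for all $n$. If $D_n\to0$ and $w_n\rightharpoonup q$ along an infinite set $K$ of indices, then $q\in\Gamma$ and $z_n-w_n\to0$ along $K$.*

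*Proof.* Apply (2.1) to the pairs $(w_n,v_n)$, $(v_n,y_n)$, and $(y_n,z_n)$, using (3.3), (2.3), and (2.4), respectively:
$$
\begin{aligned}
\|w_n-p\|^2-\|v_n-p\|^2&\ge(2/\tau_n-1)\|w_n-v_n\|^2,\\
\|v_n-p\|^2-\|y_n-p\|^2&\ge\|v_n-y_n\|^2,\\
\|y_n-p\|^2-\|z_n-p\|^2&\ge t_n(1-\psi-t_n)\|y_n-Ty_n\|^2.
\end{aligned}\tag{4.1}
$$
The coefficients are bounded away from zero, since $2/\tau_n-1\ge2/d-1>0$ and
$$t_n(1-\psi-t_n)\ge t_n(\sigma_n-t_n)\ge\beta_n\xi_n\sigma_n^2\ge a^2b^2.$$
In particular, $D_n\ge0$.

For the second assertion, take all limits along $K$. The left-hand sides of (4.1) add up to
$$\|w_n-p\|^2-\|z_n-p\|^2\le2\|w_n-p\|D_n\to0.$$
Hence $w_n-v_n$, $v_n-y_n$, and $y_n-Ty_n$ tend to zero, and so does $r_n$ by (3.3). It follows that $z_n-w_n\to0$, $y_n\rightharpoonup q$, and $Aw_n-r_n\rightharpoonup Aq$. Demiclosedness gives $Tq=q$. Finally,
$$\frac{v_n-y_n}{\lambda_n}\in B_1y_n,\qquad\frac{r_n}{\lambda_n}\in B_2(Aw_n-r_n),$$
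and both quotients tend to zero by (C1). By (2.2), $0\in B_1q$ and $0\in B_2(Aq)$. $\square$

**Theorem 4.1** ([11, Theorem 4.1]). *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $B_i:H_i\to2^{H_i}$, $i=1,2$, be maximal monotone. Let $T:H_1\to H_1$ be $\psi$-demimetric with $I-T$ demiclosed at zero, and let $f:H_1\to H_1$ be a $\mu$-contraction. Assume that $\Gamma=F(T)\cap\Omega\ne\emptyset$ and that (C1)–(C4) and (3.1) hold. Then every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to the unique point $\hat x\in\Gamma$ with $\hat x=P_\Gamma f(\hat x)$.*

*Proof.* Put $g=f(\hat x)-\hat x$, $\rho_n=\|x_n-\hat x\|$, and $s_n=\|w_n-\hat x\|$, and let $D_n$ be as in Lemma 4.1 with $p=\hat x$. The projection inequality reads
$$\langle g,q-\hat x\rangle\le0,\qquad q\in\Gamma. \tag{4.2}$$
Fix $\varepsilon>0$ and put $\eta=(1-\mu)\varepsilon/2$. It suffices to find $N$ such that
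$$\rho_{n+1}\le\max\{\varepsilon,\ \rho_n-\eta\alpha_n\},\qquad n\ge N. \tag{4.3}$$
Indeed, induction then gives $\rho_{n+1}\le\max\{\varepsilon,\ \rho_N-\eta\sum_{k=N}^n\alpha_k\}$, and this maximum equals $\varepsilon$ for all large $n$ by (C2).

Suppose that the inequality in (4.3) fails on an infinite set $K$. Since $s_n\le\rho_n+\delta_n$, every $n\in K$ satisfies
$$\rho_{n+1}>\varepsilon\qquad\text{and}\qquad\rho_{n+1}>s_n-\delta_n-\eta\alpha_n. \tag{4.4}$$
By (3.2),
$$x_{n+1}-\hat x=\alpha_n\big(f(w_n)-f(\hat x)\big)+(1-\alpha_n)(z_n-\hat x)+\alpha_ng.$$
For $n\in K$, take the inner product with the unit vector $e_n=(x_{n+1}-\hat x)/\rho_{n+1}$ to get
$$\rho_{n+1}\le\alpha_n\mu s_n+(1-\alpha_n)(s_n-D_n)+\alpha_n\langle g,e_n\rangle.$$
Comparing this with (4.4) and dividing by $\alpha_n$, we obtain
$$(1-\mu)s_n+\frac{1-\alpha_n}{\alpha_n}\,D_n\ <\ \eta+\frac{\delta_n}{\alpha_n}+\langle g,e_n\rangle,\qquad n\in K. \tag{4.5}$$

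The right-hand side is bounded, and both terms on the left are nonnegative. Hence, along $K$, the sequence $\{s_n\}$ is bounded and $D_n=O(\alpha_n)\to0$. After replacing $K$ by an infinite subset, we may assume that $s_n\to s$ and $w_n\rightharpoonup q$ along $K$. Lemma 4.1 gives $q\in\Gamma$ and $z_n-w_n\to0$. Since $f$ is bounded on bounded sets,
$$x_{n+1}-w_n=\alpha_n\big(f(w_n)-w_n\big)+(1-\alpha_n)(z_n-w_n)\to0$$
along $K$. Therefore $\rho_{n+1}\to s$, so that $s\ge\varepsilon$ and $e_n\rightharpoonup(q-\hat x)/s$. Drop the term containing $D_n$ from (4.5) and pass to the limit. By (C4) and (4.2),
$$2\eta\le(1-\mu)s\le\eta+\frac{\langle g,q-\hat x\rangle}{s}\le\eta,$$
which contradicts $\eta>0$. This proves (4.3) and the theorem. $\square$

## 5. APPLICATION

The two applications given in [11] follow, as they do there, by specializing $B_1$ and $B_2$. In both, we keep the assumptions of Theorem 4.1 on $A$, $T$, $f$, and the parameters.

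**5.1. Split minimization problem.** Let $f_i:H_i\to(-\infty,\infty]$, $i=1,2$, be proper, convex, and lower semicontinuous. Then $B_i=\partial f_i$ is maximal monotone [14], its zero set is $\operatorname{Argmin}f_i$, and $J_\lambda^{B_i}=\operatorname{prox}_{\lambda f_i}$. Thus, if
$$\Gamma=\{x\in F(T)\cap\operatorname{Argmin}f_1:\ Ax\in\operatorname{Argmin}f_2\}$$
is nonempty, Algorithm 3.1 with these proximity operators converges strongly to the fixed point of $P_\Gamma\circ f$.

**5.2. Split equilibrium problem.** For $i=1,2$, let $C_i\subset H_i$ be nonempty, closed, and convex. Let $g_i:C_i\times C_i\to\mathbb R$ be convex and lower semicontinuous in its second variable, and suppose that, for all $x,y,z\in C_i$,
$$g_i(x,x)=0,\qquad g_i(x,y)+g_i(y,x)\le0,\qquad\limsup_{t\downarrow0}g_i(tz+(1-t)x,y)\le g_i(x,y).$$
Define $B_ix=\{v\in H_i:\ g_i(x,y)\ge\langle y-x,v\rangle\text{ for all }y\in C_i\}$ for $x\in C_i$, and $B_ix=\emptyset$ otherwise. By [16], $B_i$ is maximal monotone, and its zero set is
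$$EP(g_i)=\{x\in C_i:\ g_i(x,y)\ge0\text{ for all }y\in C_i\}.$$
Thus, if $\Gamma=\{x\in F(T)\cap EP(g_1):\ Ax\in EP(g_2)\}$ is nonempty, Algorithm 3.1 with these operators converges strongly to the fixed point of $P_\Gamma\circ f$.

## 6. CONCLUSION

We proved the main theorem of [11] under the hypotheses used there, relying only on textbook facts about Hilbert spaces, contractions, and resolvents. The structure of the split problem enters through the three one-step estimates (4.1). Inertia and viscosity are handled together by (4.5), which supplies boundedness exactly at the indices where it is needed. Since the algorithm is unchanged, we refer to [11] for numerical experiments.

## REFERENCES

[1] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, J. Nonlinear Anal. Optim. 3 (2012), 67–77.

[2] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), 17.

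[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[5] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759–775.

[6] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013), 255–283.

[7] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58–70.

[8] P. Jailoka, S. Suantai, Split null point problems and fixed point problems for demicontractive multivalued mappings, Mediterr. J. Math. 15 (2018), 204.

[9] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), 085004.

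[10] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[11] O.T. Mewomo, A.O.-E. Owolabi, T.O. Alakoya, L. Akinyemi, On split null point and fixed point problems for demimetric mappings, Appl. Set-Valued Anal. Optim. 8 (2026), 337–355.

[12] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[13] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), no. 5, 1–17.

[14] R.T. Rockafellar, On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970), 209–216.

[15] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[16] S. Takahashi, W. Takahashi, M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, J. Optim. Theory Appl. 147 (2010), 27–41.

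[17] W. Takahashi, The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal. 24 (2017), 1015–1028.

[18] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[19] I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim. 25 (2004), 619–655.
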